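# Pruning Can Lose a Factor H² in Coupled Causal MDPs, and Improving That Order Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph identifies actions that are equivalent to doing nothing. If doing nothing is known never to be optimal, a learner can prune them from the candidates. We determine how far pruning is from optimal for fixed-confidence identification of the best action at every state. The horizon is $H$, transitions are known, all states are reachable, and rewards are Gaussian with known variance. The worst-case ratio of the pruned to the optimal characteristic time equals an explicit constant between $H^2$ and $(H+1)^2$. It remains of order $H^2$ when every intervention is at least as good as doing nothing, a condition that makes pruning optimal for decoupled stages. Unlimited computation removes the loss. However, for every sufficiently large fixed $H$, approximating the optimal time within $cH^2$ is NP-hard, where $c>0$ is a small absolute constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time learner with polynomial lower-order terms loses a factor of order $H^2$ in the worst case. Pruning attains this order.

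## 1 Introduction

In a causal Markov decision process (MDP), each action sets a variable of a causal graph. A *branch* is an action whose variable influences neither rewards nor transitions, so taking it amounts to doing nothing. Stages are *decoupled* when no action affects another stage, and *coupled* when actions determine which states come next.

Anonymous (2026), called the source paper below, studies a graph-aware learner that knows the branches, knows their mean rewards, and knows that no branch is optimal. Its algorithm IATS prunes the branches and compares the remaining actions. For decoupled stages, IATS is asymptotically optimal under a condition (H), which says that no intervention is worse than doing nothing. The source paper leaves open the gap without (H). For coupled stages it conjectures that the graph-aware lower bound is attainable, suggests a stopping statistic computed by backward induction, and asks for a closed form.

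A negotiation with $H$ rounds serves as our running example. In each round a seller may close the deal, offer a discount or wait. Closing starts a contract specific to that round, with mean reward $0$ in every remaining round. A discount has mean $-1$. Waiting is a branch with known mean $-\varepsilon$. Both lead to the next round.

After pruning, ruling out a discount requires comparing two long contracts, and an episode samples only one contract. A better learner offers a discount in every round and checks that each is worse than waiting. Since waiting is not optimal, neither is the discount. With $H=10$, unit noise and $\varepsilon=0.01$, the optimal characteristic time is below $2.05$, while the pruned time is at least $200$.

We ask how large this loss can be and whether an efficient learner can avoid it. There are four results.

(i) The worst-case loss is exactly a constant $\kappa_H\in[H^2,(H+1)^2]$. For decoupled stages it is exactly $4$ (Theorem 1, Corollary 1).

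(ii) Under coupling, the worst-case loss has order $H^2$ even when (H) holds. On such instances, approximating the graph-aware time within $cH^2$ is NP-hard (Theorem 2).

(iii) When all states are reachable, the coupled lower bound is attainable, as conjectured (Theorem 3).

(iv) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best worst-case ratio of a polynomial-time learner with polynomial lower-order terms is $\Theta(H^2)$ (Theorem 4).

Table 1: Worst-case ratio of the pruned time to the graph-aware time.

| | Decoupled stages | Coupled stages |
|---|---|---|
| Under (H) | $1$ (source paper) | $\Theta(H^2)$ |
| In general | $4$ | $\kappa_H=(1+o(1))H^2$ |

## 2 Problem formulation

We use the coupled model and the graph-aware class of the source paper (its Definition 11), with rewards rescaled to unit variance. Lemma 1 relates the two characteristic times that we compare.

**Definition 1 (Coupled causal MDP).** The finite state space has $H$ layers, the first consisting of a single root. A known kernel maps each state-action pair to a law on the next layer. Each state $s$ has a known, possibly empty, set of branches, which share one kernel and one known mean $\mu_0(s)$. Let $U$ be the set of non-branch pairs and $d=|U|$. A *model* is a vector $\lambda\in\mathbb R^U$ of mean rewards. Each visit reveals the mean plus independent $N(0,1)$ noise.

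A *decision state* has at least two actions. A deterministic policy is *admissible* if it takes no branch at a decision state. The class $\mathcal M_G$ contains the models whose optimal action is unique at every state and whose optimal policy $\pi^*_\lambda$ is admissible.

Condition (H) says that $\mu(s,a)\ge\mu_0(s)$ for every non-branch action at a state with a branch.

**Assumption 1.** The true model $\mu$ lies in $\mathcal M_G$, some state has two non-branch actions, and $\rho:=\min_s\max_\pi\mathbb P_\pi(s\text{ is visited})>0$.

A learner plays $N$ episodes, where $N$ is a stopping time, and recommends a policy. It is *$\delta$-correct* if, under every $\lambda\in\mathcal M_G$, it stops almost surely and recommends $\pi^*_\lambda$ with probability at least $1-\delta$. Throughout, $\delta<1/2$, $\ell=\log(1/\delta)$ and $\pi^*=\pi^*_\mu$.

The next definition describes the comparisons that remain after pruning.

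**Definition 2 (Rivals).** A *rival* of an admissible policy $\pi$ is a pair $i=(s,a)\in U$ with $a\ne\pi(s)$. Its gap is $\Delta_i(\lambda)=V^\pi_\lambda(s)-Q^\pi_\lambda(s,a)$, where $V^\pi$ and $Q^\pi$ are the value functions of $\pi$. Let $\alpha_i$ and $\beta_i$ be the vectors of visit probabilities on $U$ when $\pi$ starts from the next-state law of $i$ and from $s$, respectively. Then $\Delta_i$ is affine with gradient $-\phi_i$, where $\phi_i=e_i+\alpha_i-\beta_i$.

The two times differ in the models that must be excluded.

**Definition 3 (Characteristic times).** Let $\Omega$ be the polytope of state-action occupancies of randomised policies, and let $\|x\|_w^2=\sum_{i\in U}w_ix_i^2$. Put
$$\mathrm{Alt}_G(\pi)=\{\lambda\in\mathcal M_G:\pi^*_\lambda\ne\pi\},\qquad \mathrm{Alt}_{\rm pr}(\pi)=\bigcup_{i\text{ rival of }\pi}\{\lambda:\Delta_i(\lambda)\le0\}.$$
For $\star\in\{G,{\rm pr}\}$, define
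$$f^\pi_\star(x,w)=\inf_{\lambda\in\mathrm{Alt}_\star(\pi)}\|x-\lambda\|_w,\qquad T_\star^{-1}=\tfrac12\max_{w\in\Omega}f^{\pi^*}_\star(\mu,w)^2 .$$

We call $T_G$ the *graph-aware time* and $T_{\rm pr}$ the *pruned time*. The pruned learner may still use branches to move between states. For $H=1$, its time is the rate $T^*_{\rm anc}$ of IATS. The *graph-blind time* is $T_G$ for the same MDP with all branch labels erased.

**Fact 1 (source paper, Lemma 11).** Every $\delta$-correct learner satisfies $\mathbb E_\mu N\ge T_G\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the binary relative entropy.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) $\mathrm{Alt}_G(\pi)\subseteq\mathrm{Alt}_{\rm pr}(\pi)$ and $0<T_G\le T_{\rm pr}<\infty$. If there are no branches, $T_G=T_{\rm pr}$.*

*(b) With $0/0=0$ in the sum,*
$$f^\pi_{\rm pr}(x,w)^2=\min_{i\text{ rival}}\frac{\max(\Delta_i(x),0)^2}{\sum_{j\in U}\phi_i(j)^2/w_j}.\tag{1}$$

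*(c) An allocation $w$ that attains $T_G$ satisfies $w_i\Delta_i(\mu)^2\ge2/T_G$ for every rival $i$ of $\pi^*$.*

The proof is in Appendix A.1.

## 3 Main result on pruning

The loss from pruning is the value of a small convex program. Let $\kappa_H$ be the minimum of $n_0+\dots+n_H$ over positive reals satisfying
$$\frac{m}{n_m}+\frac{m-1}{n_{m-1}}+\frac1{n_0+\dots+n_{m-1}}\le1\qquad(1\le m\le H).\tag{2}$$
In the example, $n_m$ measures the effort spent on the contract of length $m$. The three terms are the variances contributed by two consecutive contracts and the discount between them.

**Theorem 1 (Exact loss from pruning).** *For every $H\ge1$, the supremum of $T_{\rm pr}/T_G$ over horizon-$H$ instances satisfying Assumption 1 equals $\kappa_H$. Instances with deterministic transitions approach it. Moreover, $\kappa_1=4$ and $H^2\le\kappa_H\le(H+1)^2$.*

The proof is in Appendix A.2. The running example is extremal as $\varepsilon\to0$.

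For decoupled stages, the source paper's Theorems 2 and 3 compose stage times by a maximum under episodic sampling and by a sum under per-stage sampling. Applying the case $H=1$ to each stage gives the following.

**Corollary 1.** *In the source paper's decoupled model, without (H), the rate proved for IATS is at most $4$ times the optimal rate under either protocol. The constant $4$ is sharp.*

## 4 Hardness under coupling

The running example violates (H). Under coupling, imposing (H) does not repair pruning, and no efficiently computable formula has a better order of error unless $\mathrm P=\mathrm{NP}$.

**Theorem 2 (Inapproximability).** *Given $H\ge60$ and a 3-CNF formula $F$, one can construct in time polynomial in $H$ and $|F|$ a rational horizon-$H$ instance and numbers $T_-,T_+$ with $T_+\ge10^{-7}H^2\,T_-$ such that the following hold.*

*(i) Assumption 1 and (H) hold, every state has exactly one branch, and all means lie in $[-9,0]$. The numbers $T_-$, $T_+$ and $1/\rho$ are polynomially bounded.*

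*(ii) If $F$ is unsatisfiable, then $T_G\le T_-$ and $T_{\rm pr}\ge10^{-6}H^2\,T_G$.*

*(iii) If $F$ is satisfiable, then $T_G\ge T_+$.*

*Hence, for every fixed $H\ge3163$, approximating $T_G$ within any factor smaller than $10^{-7}H^2$ is NP-hard.*

*Proof sketch.* That a branch is not optimal is an inequality between values, and a choice between actions computes a maximum. We assemble these two operations into a circuit. Many long reward chains lie below the circuit, and every allocation neglects one of them. Raising the neglected chain is a cheap way to change the optimal policy, but it switches the circuit on. The resulting model can stay in $\mathcal M_G$ at low cost only if its values encode a satisfying assignment. The full proof is in Appendix A.3.

By (1) and Theorem 1, a second-order cone program approximates $T_G$ within $(H+1)^2$. The order in Theorem 2 is therefore tight.

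The proof of (ii) uses an explicit allocation, so evaluating the inner infimum at a given allocation is already NP-hard. That infimum is the stopping statistic of Track-and-Stop for this class. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time backward induction computes it.

## 5 Algorithm and guarantees

One algorithm attains either time, according to the choice of $\star$. A *sweep of size $k$* collects $k$ fresh rewards from each pair in $U$, by repeating a policy that maximises the probability of visiting that pair. It takes at most $dk/\rho$ episodes in expectation.

**Algorithm 1.** For rounds $r=1,2,\dots$, set $t=2^r\lceil\ell^{1/4}\rceil$ and $\zeta=\sqrt d+\sqrt{2(\ell+r)}$.

1. Make a sweep of size $t^3$, with empirical means $\hat\mu$. Compute a best admissible policy $\hat\pi$ for $\hat\mu$ by backward induction. Write $f=f_\star^{\hat\pi}$.
2. Find $w\in\Omega$ that maximises $f(\hat\mu,\cdot)$ to within $1/t$, and a number $g$ with $2/t\le f(\hat\mu,w)-g\le3/t$. If $g\le0$, or if $n=\lceil(\zeta+3\sqrt t)^2/g^2\rceil$ exceeds $t^5$, go to the next round.
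3. Play $n$ episodes of a policy with occupancy $w$, then make a sweep of size $t^3$. Let $\bar x$ and $\nu$ be the empirical means and counts from this step alone.
4. Compute $f(\bar x,\nu)$ to within $1/2$. If the result exceeds $\zeta+1/2$, stop and recommend $\hat\pi$.

The next definition makes the computational question precise. It bounds the lower-order term, since otherwise a learner could wait exponentially many episodes while it computes.

**Definition 4 (Efficiency and ratio).** A learner receives $\delta$ and the rational known data of Definition 1, and reads binary digits of rewards on demand. It is *efficient* if its running time through episode $n$ is polynomial in $n$, $\ell$, the input length and the lengths of the integer parts of the rewards. It *has ratio $c$* if, for some fixed polynomial and some $\gamma>0$,
$$\mathbb E_\mu N\le c\,T_G\,\ell+\mathrm{poly}(\text{size},1/\rho,T_G)\,\ell^{1-\gamma}$$
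for all $\delta$ and all instances satisfying Assumption 1. Here size is the encoding length of the known data.

**Theorem 3 (Achievability).** *Under Assumption 1, for $\star\in\{G,{\rm pr}\}$, Algorithm 1 is $\delta$-correct and*
$$\mathbb E_\mu N\le T_\star\,\ell+\mathrm{poly}(d,H,1/\rho,T_\star)\,\ell^{3/4}.$$
*For $\star={\rm pr}$ it has an efficient implementation.*

The proof is in Appendix A.4. Erasing the branch labels and using Lemma 1(a) shows that the graph-blind time is also attained, and efficiently. This proves both halves of the source paper's Conjecture 1 under Assumption 1.

**Theorem 4 (The best efficient ratio).** *At horizon $H$, there is a $\delta$-correct learner with ratio $1$ and an efficient one with ratio $\kappa_H\le(H+1)^2$. If, for some fixed $H\ge10^4$, an efficient $\delta$-correct learner has ratio $10^{-8}H^2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the ratio is required only on instances satisfying (H).*

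The proof is in Appendix A.5.

## 6 Related work

Characteristic times and their change-of-measure bounds come from Garivier & Kaufmann (2016) and Kaufmann et al. (2016). Lee & Bareinboim (2018) prune interventions by graphical criteria. The alternative in Lemma 1(c) adapts Proposition 2 of the source paper, whose Remark 3 observes that pruning can be suboptimal without (H).

Factors of order $H^2$ appear in the upper bounds of Wagenmaker et al. (2022) and Tirinzoni et al. (2022), who seek a policy with near-optimal return in MDPs without a baseline constraint. We borrow the ideas of combining per-pair visit requirements and of following a good policy after visiting a pair. Theorem 1 gives an exact constant with matching instances for the graph-aware class.

The closest hardness result we know is that of Boone & Maillard (2025). They show that the regret lower bound for communicating MDPs is hard to compute over discrete model classes. Our Theorems 2 and 4 determine the order of the best approximation ratio and apply to learners, with known transitions and a fixed horizon. For unknown transitions, Al-Marjani et al. (2023) ask about efficient instance optimality, and Kone & Jamieson (2026) give an asymptotically optimal posterior-sampling method. We make no claim about that setting.

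The method behind Theorem 3 is standard. Estimating and then verifying goes back to Kiefer & Sacks (1963) and was used for structured bandits by Karnin (2016). We need it to show that $T_G$ is the true benchmark.

## 7 Conclusion

Knowing that doing nothing is never optimal gives more information than pruning uses. In the worst case, the unused information is worth a factor $4$ for decoupled stages and $(1+o(1))H^2$ for coupled ones. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient learners can improve the latter guarantee by at most a constant factor.

The results concern exact identification at every state. The reduction relies on the promise that no branch is optimal, which is part of the source paper's class. Its constants are not optimised, and it says nothing about short horizons or deterministic transitions.

## A Proofs

Three elementary facts are used throughout.

- Models with a unique optimal action at every state are dense, since ties can be broken by small perturbations from the last layer upwards.
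- Every admissible policy is uniquely optimal in some model, by choosing its means large enough in the same order. So the alternative sets are non-empty.
- The function $f_\star^\pi(x,\cdot)^2$ is an infimum of linear functions. It is concave and upper semicontinuous, so it attains its maximum on $\Omega$.

### A.1 Proof of Lemma 1

*Hypotheses.* Assumption 1, and $\pi$ admissible.

(b) This is the Cauchy–Schwarz formula for the weighted distance to a half-space. If $w_j=0$ and $\phi_i(j)\ne0$, both sides vanish.

(c) Raise the mean of a rival $i=(s,a)$ by $\Delta_i(\mu)+\epsilon$. Then $a$ becomes uniquely optimal at $s$, and the value of $s$ rises by $\epsilon$. Action values at all other states change by at most $\epsilon$. For small $\epsilon$ their optimal actions are unchanged, so the new model lies in $\mathrm{Alt}_G(\pi^*)$. Letting $\epsilon\to0$ gives $f_G^{\pi^*}(\mu,w)^2\le w_i\Delta_i(\mu)^2$ for every $w$. This proves (c) and $T_G>0$.

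(a) Suppose $\lambda\in\mathcal M_G$ and all rival gaps of $\pi$ are positive. If $\pi^*_\lambda=\pi$ on the layers after a decision state $s$, then $\pi(s)$ strictly beats every other non-branch action at $s$. Since $\pi^*_\lambda(s)$ is not a branch, it equals $\pi(s)$. Backward induction gives $\pi^*_\lambda=\pi$, which proves the inclusion.

The uniformly random policy has positive occupancy everywhere, so (1) gives $T_{\rm pr}<\infty$. Without branches, every model with a unique optimal policy and a negative rival gap lies in $\mathrm{Alt}_G(\pi)$. These models are dense in $\mathrm{Alt}_{\rm pr}(\pi)$, so the two times agree. ∎

### A.2 Proof of Theorem 1

*Hypotheses.* Assumption 1 and horizon $H\ge1$.

*Upper bound.* Let $w$ attain $T_G$ and let $(n_m)$ attain $\kappa_H$. Let $w^{(m)}$ be the occupancy obtained by following a policy with occupancy $w$ in the first $H-m$ layers and $\pi^*$ in the last $m$. Put $W=\sum_{m=0}^Hn_mw^{(m)}$, so that $W/\kappa_H\in\Omega$.

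Fix a rival $i=(s,a)$ in layer $H-m+1$. The policies with index below $m$ take $i$ with probability $w_i$. The policy with index $m$ reaches $s$ with probability at least $w_i$. Hence, coordinatewise on $U$,
$$W_i\ge w_i(n_0+\dots+n_{m-1}),\qquad W\ge w_i(n_{m-1}\alpha_i+n_m\beta_i).$$
The vectors $\alpha_i$ and $\beta_i$ vanish at $i$ and have total mass at most $m-1$ and $m$. For $x,y\ge0$,
$$\frac{(x-y)^2}{n_{m-1}x+n_my}\le\frac{x}{n_{m-1}}+\frac y{n_m}.$$
Summing over coordinates, and then using (2) and Lemma 1(c), gives
$$\sum_j\frac{\phi_i(j)^2}{W_j}\le\frac1{w_i}\left(\frac1{n_0+\dots+n_{m-1}}+\frac{m-1}{n_{m-1}}+\frac m{n_m}\right)\le\frac1{w_i}\le\frac{T_G\,\Delta_i(\mu)^2}2 .$$
Formula (1) at $W/\kappa_H$ now gives $T_{\rm pr}\le\kappa_HT_G$.

*Lower bound.* Take states $s_1,\dots,s_H$. At $s_h$, *close* has mean $0$ and enters a private path of $H-h$ states, each with one non-branch action of mean $0$. *Discount* has mean $-1$, and the branch has mean $-\varepsilon\in(-1,0)$. Both lead to $s_{h+1}$, or end the episode if $h=H$. Closing is uniquely optimal at every $s_h$, and each discount has gap $1$.

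In any model of $\mathrm{Alt}_G(\pi^*)$, some discount is optimal. It beats the branch with the same successor, so its mean exceeds $-\varepsilon$. The policy that always discounts therefore shows $T_G\le2/(1-\varepsilon)^2$.

For any $w\in\Omega$, let $\theta_m$ be the probability of closing at $s_{H-m+1}$, and let $\theta_0$ be that of never closing. The discount $i$ at $s_{H-m+1}$ has weight at most $\theta_0+\dots+\theta_{m-1}$. The paths are disjoint, so
$$\sum_j\frac{\phi_i(j)^2}{w_j}\ge\frac m{\theta_m}+\frac{m-1}{\theta_{m-1}}+\frac1{\theta_0+\dots+\theta_{m-1}} .$$
If the maximum $t$ of the right side over $m$ is finite, then $(t\theta_m)_m$ satisfies (2) and has sum $t$. So $t\ge\kappa_H$ and $T_{\rm pr}\ge2\kappa_H$. Letting $\varepsilon\to0$ proves sharpness.

*Size of $\kappa_H$.* For $H=1$, (2) reads $1/n_0+1/n_1\le1$, so $\kappa_1=4$.

For $H\ge2$, take $(n_0,n_1,n_2)=(3/2,3,9/2)$ and $n_m=2m+1$ for $m\ge3$. The sum is $(H+1)^2$. The left side of (2) equals $1$, $1$ and $62/63$ for $m=1,2,3$. For $m\ge4$ it equals $1-2m/(4m^2-1)+1/m^2\le1$.

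Conversely, (2) and Cauchy–Schwarz give $n_m+n_{m-1}\ge(\sqrt m+\sqrt{m-1})^2\ge4m-3$. This is at least $m^2-(m-2)^2$ for $m\ge2$, and it equals $1$ for $m=1$. Summing over positive $m=H,H-2,\dots$ gives $\kappa_H\ge H^2$. ∎

### A.3 Proof of Theorem 2

*Hypotheses.* $H\ge60$, and $F$ has $n$ variables and $m$ clauses of at most three literals. Set
$$J=\Big\lfloor\frac{H-8}5\Big\rfloor,\quad q=3n+2m+1,\quad D=2q^2J^2,\quad K=qD,\quad \eta=\frac1{8qJ},\quad b=\frac1{20J}.$$
Let $T_-=3200K$ and $T_+=2KJ^2/145$. Since $J\ge(H-12)/5\ge0.16H$, we have $T_+/T_-\ge10^{-7}H^2$.

**Step 1: components.** A *relay* is a state whose only action is a branch of mean $0$. In every model it has the value of its successor. Transitions that skip layers pass through private relays. The symbol $\bot$ denotes a relay path to the end of the episode, whose value is always $0$.

A *default* action is a non-branch action with true mean $0$. There are three kinds of decision state.

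- $\mathrm{gate}(z;u_1,\dots,u_k;g)$ has a default action leading to $z$, and a non-branch *side* action of true mean $-g$ leading to each $u_j$.
- $\mathrm{check}(z;P;c)$ has a default action leading to $z$, and a branch of mean $-c$ with next-state law $P$.
- A *chain state* has a default action. A *chain* consists of $J$ consecutive chain states leading to $\bot$.

Each gate and chain state also has a branch of mean $-5$ leading to $\bot$.

A gate is *open* in a model if a side action is optimal there, and *closed* otherwise. We write $\mathrm{latch}(u,z)$ for the state $L$ in the triple
$$L=\mathrm{check}(M;z;b),\qquad M=\mathrm{check}(G;\tfrac12u+\tfrac12z;b),\qquad G=\mathrm{gate}(z;u;4).$$
Here $\frac12u+\frac12z$ is the uniform law on the two states. The latch is open if $G$ is open.

**Step 2: the instance.** For $k\le K$ and $1\le j\le J$, create a private chain with first state $c_{k,j}$. With $L_{k,J+1}=\bot$, define
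$$E_{k,j}=\mathrm{check}(c_{k,j};L_{k,j+1};9),\qquad L_{k,j}=\mathrm{latch}(E_{k,j},L_{k,j+1}),$$
$$L_{k,0}=\mathrm{latch}(L_{k,1},\bot),\qquad R=\mathrm{gate}(\bot;L_{1,0},\dots,L_{K,0};1).$$
We call $L_{k,0}$ a *head latch*. Above $R$ lie $q$ *logic states*.

- For each of the $2n$ literals $y$, and for an extra index $y=0$, there is $X_y=\mathrm{gate}(\bot;R,\dots,R;1)$ with $D$ side actions.
- For each clause $C$, there is $Z_C=\mathrm{gate}(\bot;(X_y)_{y\in C};1)$.
- For each clause $C$, there is the clause check $\mathrm{check}(Z_C;X_0;1-7\eta)$.
- For each variable $x$, there is the variable check $\mathrm{check}(X_0;\frac12X_x+\frac12X_{\neg x};5\eta)$.

The root has a single action, a branch of mean $0$. It leads to $R$ with probability $1/2$ and to each logic state with probability $1/(2q)$.

The root occupies layer 1, the clause and variable checks layer 2, the $Z_C$ layer 3, the $X_y$ layer 4, and $R$ layer 5. Head latches occupy layers 6 to 8. The latch $L_{k,j}$ and the state $E_{k,j}$ occupy layers $4j+5$ to $4j+8$. All chains end by layer $5J+8\le H$.

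In the true model every value is $0$, and the default action is uniquely optimal at each decision state. Every non-branch mean exceeds the branch mean at its state. Each state can be reached with probability at least $1/(4q)$. This proves (i). Every model in $\mathrm{Alt}_G(\pi^*)$ has an open gate, since only gates have more than one non-branch action.

**Step 3: behaviour of a latch.** Let $\lambda\in\mathcal M_G$ have optimal value function $v$. Suppose $|\lambda-\mu|\le0.1$ on the four non-branch actions of $L=\mathrm{latch}(u,z)$. Put $x=v(u)-v(z)$. We claim:

(L1) $v(L)>v(z)-b$.

(L2) If the latch is closed, then $|v(L)-v(z)|\le0.3$ and $x<0.5$.

(L3) If the latch is open, then $v(L)>v(z)+3.6$.

The branch at $L$ is strictly suboptimal, which is (L1). The branch at $M$ is strictly suboptimal and $b\le0.05$, so
$$v(M)>v(z)+x/2-0.05.\tag{3}$$
If $G$ is closed, then $|v(M)-v(z)|\le0.2$, and (L2) follows from (3). If $G$ is open, then $v(M)\le v(z)+x-3.8$. With (3) this gives $x>7.5$, and then $v(M)>v(z)+3.7$. This proves (L3).

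**Step 4: a cheap alternative yields a satisfying assignment.** Let $w$ be the occupancy of the following policy. At gates it chooses uniformly among the non-branch actions. At each $E_{k,j}$ it takes the branch. At all other checks it takes the default action.

An episode that reaches $L_{k,1}$ then visits every $L_{k,j}$ with $j\ge1$. Consequently, each non-branch action of a latch, of $R$ or of an $X_y$ has weight at least $1/(16K)$. Each non-branch action of a $Z_C$, a clause check or a variable check has weight at least $1/(8q)$.

Suppose $\lambda\in\mathrm{Alt}_G(\pi^*)$ and $\|\lambda-\mu\|_w^2<1/(1600K)$. Then $|\lambda-\mu|<0.1$ on the first group of actions. On the second group,
$$|\lambda-\mu|<\sqrt{\frac{8q}{1600K}}=\frac1{20qJ}<\frac\eta2 .$$

We first show that some head latch is open. If $L_{k,j}$ is open for some $j\ge1$, apply (L3) to it and (L1) to the other $J-1$ latches among $L_{k,1},\dots,L_{k,J}$. This gives $v(L_{k,1})>3.6-(J-1)b>3.5$. By (L2), $L_{k,0}$ is then open.

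So if all head latches are closed, all latches are closed and $|v(L_{k,0})|\le0.3$ for every $k$. Each side action of $R$ then has value at most $-0.6$, while its default action has value at least $-0.1$. Thus $R$ is closed and $|v(R)|\le0.1$. The same comparison closes every $X_y$, and then every $Z_C$. No gate is open, a contradiction.

An open head latch has value above $3.6$. Therefore $v(R)>2.5$ and $v(X_0)>1.4$. For each clause $C$, strict suboptimality of the branch at its check gives
$$v(Z_C)>v(X_0)-1+6.5\eta>0.4 .$$
The default action of $Z_C$ has value below $\eta/2$, so a side action is optimal there. For the corresponding literal $y\in C$ we have $v(Z_C)\le v(X_y)-1+\eta/2$. Hence
$$v(X_y)>v(X_0)+6\eta.\tag{4}$$
For each variable $x$, its check gives
$$\tfrac12v(X_x)+\tfrac12v(X_{\neg x})<v(X_0)+5.5\eta .$$
So $x$ and $\neg x$ cannot both satisfy (4). The literals satisfying (4) are consistent and meet every clause, and $F$ is satisfiable.

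If $F$ is unsatisfiable, no such $\lambda$ exists. Then $f_G^{\pi^*}(\mu,w)^2\ge1/(1600K)$ and $T_G\le T_-$.

**Step 5: a satisfying assignment yields a cheap alternative.** Fix a satisfying assignment and any $w\in\Omega$. We make two changes to $\mu$.

An episode enters at most one of the $KJ$ chains. So some chain $(k,j)$ is entered with probability at most $1/(KJ)$. Raise each of its $J$ default means by $12/J$. This contributes at most $144/(KJ^2)$ to $\|\lambda-\mu\|_w^2$.

For each true literal $y$, raise the mean of the least-weighted side action of $X_y$ by $8\eta$. These gates share a layer, so their actions have total weight at most $1$. This change contributes at most $64\eta^2/D\le1/(KJ^2)$.

Compute the values of the resulting model $\lambda$ while ignoring branches at decision states.

| State | Value |
|---|---|
| $E_{k,j}$ | $12$ |
| $L_{k,1},\dots,L_{k,j}$ | $8$ |
| $L_{k,0}$ | $4$ |
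| all other $E$ and $L$ states | $0$ |
| $R$ | $3$ |
| $X_y$ for true literals $y$ | $2+8\eta$ |
| $X_0$, and $X_y$ for false literals $y$ | $2$ |
| every $Z_C$ | $1+8\eta$ |

Every ignored branch is strictly suboptimal at these values.

- At gates and chain states, the value is non-negative and the branch gives $-5$.
- At each $E$ state, the value is non-negative and the branch gives at most $8-9$.
- Each latch has $x\in\{-8,0,8,12\}$ and $v(L)=v(M)=v(z)+\max(0,x-4)$. This is at least $v(z)$ and at least $v(z)+x/2$, so both check branches lose by at least $b$.
- At a clause check, $1+8\eta>2-(1-7\eta)$.
- At a variable check, $2>(2+4\eta)-5\eta$.

By backward induction, the table gives the optimal values of $\lambda$. The default action at $R$ is also strictly suboptimal. These strict inequalities survive small perturbations, so breaking the remaining ties shows that $\lambda$ is in the closure of $\mathrm{Alt}_G(\pi^*)$. Thus $f_G^{\pi^*}(\mu,w)^2\le145/(KJ^2)$ for every $w$, which proves (iii).

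**Step 6: the pruned time.** For any $F$ and $w$, raise each default mean of the least-entered chain by $4/J$. The side action in the adjacent latch now has gap $0$ relative to $\pi^*$. This model lies in $\mathrm{Alt}_{\rm pr}(\pi^*)$ at squared distance at most $16/(KJ^2)$. Hence $T_{\rm pr}\ge KJ^2/8\ge10^{-6}H^2T_-$, which completes (ii). ∎

### A.4 Proof of Theorem 3

*Hypotheses.* Assumption 1, $\star\in\{G,{\rm pr}\}$ and $T=T_\star$.

We use Gaussian concentration: a standard Gaussian vector $Z\in\mathbb R^d$ satisfies
$$\mathbb P\big(\|Z\|_2>\sqrt d+\sqrt{2x}\big)\le e^{-x}.\tag{5}$$
The function $f$ is non-decreasing in its weights. It satisfies $f(x,nw)=\sqrt n f(x,w)$ and $|f(x,w)-f(x',w)|\le\|x-x'\|_w$.

*Correctness.* The trajectories in step 3 do not depend on the rewards of that step. Given the past and these trajectories, $\|\bar x-\mu\|_\nu$ has the law of $\|Z\|_2$. If $\hat\pi\ne\pi^*$, then $\mu\in\mathrm{Alt}_\star(\hat\pi)$ by Lemma 1(a), so $f(\bar x,\nu)\le\|\bar x-\mu\|_\nu$. Stopping requires $f(\bar x,\nu)>\zeta$. By (5), the total error probability is at most $\sum_{r\ge1}e^{-\ell-r}\le\delta$.

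*Good rounds.* Let $t_0=C(d+H)(1+T)$ for a large absolute constant $C$. In a round with $t\ge t_0$, consider three events, the last two being vacuous if step 3 is skipped:

(A) $\|\hat\mu-\mu\|_2\le2/t$.

(B) $\nu_i\ge nw_i$ for all $i\in U$.

(C) $\|\bar x-\mu\|_\nu\le2\sqrt t$.

By (5), each of (A) and (C) fails with probability at most $e^{-t/2}$. The sweep adds $t^3$ to each count and $n\le t^5$, so Hoeffding's inequality bounds the failure probability of (B) by $de^{-2t}$. Given earlier rounds, all three hold with probability at least $1-3e^{-t/2}$.

Assume (A). Each rival gap of $\pi^*$ is at least $\sqrt{2/T}$ by Lemma 1. Since $\|\phi_i\|_1\le2H$, it changes by at most $4H/t$ under $\hat\mu$ and stays positive. So $\hat\pi=\pi^*$. As $\|\cdot\|_w\le\|\cdot\|_2$ on $\Omega$,
$$\sqrt{2/T}-6/t\le g\le f(\mu,w).$$
Also $\zeta+3\sqrt t\le\sqrt{2\ell}+5\sqrt t$ and $\ell\le t^4$. Using $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, we obtain
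$$n\le1+\frac{(\sqrt{2\ell}+5\sqrt t)^2}{(\sqrt{2/T}-6/t)^2}\le T\ell+O\big((1+T)^{3/2}t^3\big)\le t^5 .$$
Step 3 is therefore executed. On (B) and (C),
$$f(\bar x,\nu)\ge\sqrt n\,f(\mu,w)-2\sqrt t\ge\zeta+\sqrt t>\zeta+1,$$
so the algorithm stops.

*Expected length.* A round takes at most $t^5+2dt^3/\rho$ episodes in expectation. Rounds with $t<t_0$ contribute $O(dt_0^5/\rho)$. The first round with $t\ge t_0$ has $t\le2t_0+2\lceil\ell^{1/4}\rceil$. It contributes at most
$$T\ell+O\big(((1+T)^{3/2}+d/\rho)\,t^3\big)+t^5e^{-t/2}.$$
A later round with parameter $t$ begins with probability at most $3e^{-t/4}$, so these rounds contribute $O(d/\rho)$. Since $\ell>\log2$, the stated bound follows. It also implies almost-sure stopping.

*Efficiency.* For $\star={\rm pr}$, formula (1) evaluates $f$. Mix $w$ with a fraction $\theta$ of the average occupancy of the $d$ sweep policies. This retains at least a fraction $1-\theta$ of $f^2$ and makes every weight on $U$ at least $\theta\rho/d$. On the polytope of such mixtures, the concave function $f^2$ has explicit supergradients of polynomial bit length. The ellipsoid method (Grötschel et al., 1988) therefore performs step 2 in polynomial time.

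Finite precision suffices. For $t\ge4d$, (5) gives (A) with $3/(2t)$ in place of $2/t$, which leaves room to round $\hat\mu$. Steps 2 and 4 already allow numerical error. ∎

### A.5 Proof of Theorem 4

The upper bounds follow from Theorems 1 and 3.

*Hypotheses for the lower bound.* An efficient $\delta$-correct learner has ratio $10^{-8}H^2$ on horizon-$H$ instances satisfying (H).

Given $F$, build the instance of Theorem 2. Set $\delta=2^{-k}$ and $n=\lfloor T_+\ell/4\rfloor$, with $k\ge20$ chosen next.

If $F$ is unsatisfiable, then $T_G\le T_-$, and Definition 4 gives
$$\mathbb E_\mu N\le T_+\ell/10+\mathrm{poly}(|F|)\,\ell^{1-\gamma}.$$
A choice of $k$ polynomial in $|F|$ makes this at most $T_+\ell/8$. Markov's inequality then gives $\mathbb P_\mu(N\le n)\ge1/2$.

If $F$ is satisfiable, continue the learner arbitrarily after it stops. Let $nw$ be its expected visit counts in the first $n$ episodes, so that $w\in\Omega$. Let $\mathcal E$ be the event that it stops by episode $n$ and recommends $\pi^*$. Every $\lambda\in\mathrm{Alt}_G(\pi^*)$ has $\mathbb P_\lambda(\mathcal E)\le\delta$. The chain rule and data processing for relative entropy give
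$$\frac n2\|\lambda-\mu\|_w^2\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big)\ge\mathbb P_\mu(\mathcal E)\,\ell-\log2 .$$
The infimum of the left side over $\lambda$ is at most $n/T_G\le\ell/4$. Therefore
$$\mathbb P_\mu(N\le n)\le\mathbb P_\mu(\mathcal E)+\delta\le\frac14+\frac1k+2^{-k}<\frac13 .$$

The reduction knows $\mu$, and $n$ is polynomial in $|F|$. It can therefore simulate the first $n$ episodes in polynomial time, generating the transitions and requested Gaussian digits with total variation error below $0.01$. A constant number of simulations distinguishes stopping probability at least $1/2$ from stopping probability below $1/3$. This decides 3-SAT with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
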